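# On the exact order of isolated minimizers in constrained set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min_C F(x)$, $G(x)\cap(-K)\neq\emptyset$, is studied for polyhedral set-valued functions $F$ and $G$, with $G$ locally bounded, a pointed polyhedral cone $C$, and a symmetric cone $K$. Ginchev and Rocca obtained isolated minimizers of order one from a condition on the Dini derivative together with an inner calmness hypothesis. We determine what remains when inner calmness is dropped and, at a feasible $x^0$ with a properly efficient value, the Dini condition is imposed at every point of $G(x^0)\cap(-K)$. Let the non-polyhedral irreducible factors of $K$ have ranks $r_1,\dots,r_q$, $q\ge1$, and put $d=\sum(r_i-1)$, $r=\min r_i$. Then one obtains an isolated minimizer of order $2^{d-2}+(2-2^{r-3})/3$, and for every such $K$ a convex example shows that no smaller order can be guaranteed. If smooth single-valued terms are added to the data, the Dini condition guarantees local weak efficiency exactly when $d\le2$. Thus it does so for semidefinite constraints of size $3\times3$, but not $4\times4$.

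*Key words:* Set-valued optimization, Dini derivatives, Isolated minimizers, Symmetric cones, Error bounds.

*Math. Subject Classification:* 49J53, 90C22, 90C29, 90C46.

## 1 Introduction

We deal with the set-valued problem

$$\min{}_C F(x),\qquad G(x)\cap(-K)\neq\emptyset, \tag{1}$$

given by set-valued functions (svf) $F:\mathbb R^n\rightsquigarrow\mathbb R^m$, $G:\mathbb R^n\rightsquigarrow\mathbb R^p$ and closed convex cones $C$, $K$. Let $y^0$ be a properly efficient point of $F(x^0)$ and let $z^0\in G(x^0)\cap(-K)$. For pointed $C$ and under Lipschitz hypotheses, Ginchev and Rocca [6, Theorem 2] show that $(x^0,y^0)$ is an isolated minimizer of order one if

$$\forall\,u\neq0:\quad (F\times G)'(x^0,(y^0,z^0);u)\cap\big(-(C\times K[-z^0])\big)=\emptyset \tag{2}$$

and a further condition $\mathbb G(x^0,z^0)$ holds. The latter asks that $\operatorname{dist}(z^0,G(x)\cap(-K))=O(\|x-x^0\|)$ for feasible $x$, a property now called inner calmness [3]. Their Example 1 shows that it cannot simply be omitted. That example, however, depends on the choice of $z^0$, since (2) fails at another point of $G(x^0)\cap(-K)$. It is therefore natural to ask what follows when (2) holds at all these points.

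We answer this question for polyhedral $F$, $G$, $C$, with $G$ locally bounded, and for every symmetric cone $K$. Let $r_1,\dots,r_q\ge2$ be the ranks of the non-polyhedral irreducible factors of $K$. Put

$$d=\sum_{i=1}^q(r_i-1),\qquad r=\min_i r_i,\qquad \gamma(K)=2^{d-2}+\frac{2-2^{r-3}}{3}, \tag{3}$$

with $d=0$ and $\gamma(K)=1$ if $q=0$. Theorem 1 yields an isolated minimizer of order $\gamma(K)$. Theorem 2 shows that this order is exact for each non-polyhedral $K$, even when $F$ is a linear function, the values of $G$ are translates of one segment or parallelogram, and $G(x^0)\cap(-K)$ is a single point. In particular, the exact order is

- $(2^{r-2}+2)/3$ for the cone of positive semidefinite $r\times r$ matrices, $r\ge2$;
- $(2^{q-1}+1)/2$ for a product of $q\ge1$ Lorentz cones of dimension at least three.

Corollary 1 gives the resulting sharp threshold for data with $C^{1,\alpha}$ terms.

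The closest earlier results known to us are the error bounds of Sturm [12] for linear matrix inequalities and of Lourenço [8] for symmetric cones. For convex polyhedral data they give the order $2^d$. Since $2^d\ge2$ for non-polyhedral $K$, that order does not survive a quadratic perturbation of the data. For polyhedral $K$, Benko [3, Theorem 3.4] provides a weak form of inner calmness, which accounts for the case $d=0$.

Our proof uses the facial reduction of Borwein and Wolkowicz [4], with polyhedral faces treated as in [8], [9]. The new point is to reduce first the tangent cone $K[-z^0]$ and then $K$ itself, and to insert each of the two resulting estimates into the other. The examples modify the repeated squaring construction of [12]. The underlying loss of first-order growth comes from non-closed linear images of cones, for which see Pataki [10].

## 2 Preliminaries

The notation follows [6]. For a closed convex cone $K$ with positive polar $K'$ and for $w\in K$, put $K'[w]=\{\xi\in K'\mid\langle\xi,w\rangle=0\}$ and $K[w]=(K'[w])'=\operatorname{cl}(K+\mathbb Rw)$. The Dini derivative of a svf $\Phi$ is

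$$\Phi'(x^0,y^0;u)=\operatorname*{Limsup}_{t\to0^+}\frac1t\big(\Phi(x^0+tu)-y^0\big).$$

The oriented distance is $D(y,Y)=\operatorname{dist}(y,Y)-\operatorname{dist}(y,\mathbb R^m\setminus Y)$, and for a set in the first argument the infimum is taken. A point $y^0\in Y$ is properly efficient, written $y^0\in p\text{-Min}_CY$, if for some $a\in(0,1)$ we have $\operatorname{dist}(y-y^0,-C)>a\|y-y^0\|$ for all $y\in Y\setminus\{y^0\}$.

Let $x^0$ be feasible and $y^0\in F(x^0)$. The pair $(x^0,y^0)$ is a *w-minimizer* if $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $x^0$. It is an *i-minimizer of order* $\gamma$ if $y^0\in p\text{-Min}_CF(x^0)$ and, for some $A>0$,

$$D(F(x)-y^0,-C)\ge A\|x-x^0\|^\gamma\quad\text{for all feasible }x\text{ near }x^0 .$$

The case $\gamma=1$ is the notion of [6]; for higher orders compare [1]. An i-minimizer of any order is a w-minimizer.

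A *polyhedron* is an intersection of finitely many closed half-spaces. A svf is *polyhedral* if its graph is a finite union of polyhedra. The sign $\lesssim$ denotes an inequality up to a constant factor independent of the variable point, and $\asymp$ denotes two such inequalities.

**Lemma 1 ([7], [2], [11, Theorem 20.2])** *Let $P$ be a non-empty polyhedron and $H$ a non-empty closed convex set.*

*a) If $H$ is a polyhedron meeting $P$, then $\operatorname{dist}(\cdot,P\cap H)\lesssim\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,H)$ on the whole space.*

*b) If $P\cap\operatorname{ri}H\ne\emptyset$, the same estimate holds on each bounded set.*

*c) If $P\cap\operatorname{ri}H=\emptyset$, some hyperplane separates $P$ and $H$ and does not contain $H$.*

A *symmetric cone* $K$ is the cone of squares of a Euclidean Jordan algebra $V$. The following facts can be found in [5]. We use the trace inner product, for which $K'=K$, and denote the unit by $e$. The algebra splits as $V_1\oplus\dots\oplus V_q\oplus\mathbb R^l$, where $V_i$ is simple of rank $r_i\ge2$. A subscript $i$ on an element denotes its component in $V_i$. By the classification of simple algebras, $V_i$ contains the real symmetric $r_i\times r_i$ matrices as a subalgebra with the same unit.

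For an idempotent $b$, let $Q_b$ be the orthogonal projection onto the subalgebra $V(b)=\{v\mid b\circ v=v\}$. The set $K(b)=K\cap V(b)=Q_bK$ is a face of $K$ and is self-dual in $V(b)$. It is a ray if $b$ is primitive, that is, of rank one. For idempotents, $a\le b$ means $a\in V(b)$. For matrices, the idempotents are the orthogonal projectors and $Q_bw=bwb$.

The *support* of $w\in K$ is the idempotent $b$ with $w\in\operatorname{ri}K(b)$, and it has the same rank as $w$. If $w$ has support $e-c$, then

$$K'[w]=K(c),\qquad K[w]=\{v\mid Q_cv\in K\}. \tag{4}$$

For idempotents $a\le b$ and $w\in K$ we have

$$\|Q_bw-Q_{b-a}w\|^2\le2\langle a,w\rangle\langle b,w\rangle. \tag{5}$$

Indeed, let $u=Q_bw=u_1+u_{1/2}+u_0$ be the Peirce decomposition in $V(b)$ with respect to $a$, so that $u_0=Q_{b-a}w$. Since $(\operatorname{tr}u)u-u^2\in K$, we get

$$\|u_1\|^2+\tfrac12\|u_{1/2}\|^2=\langle a,u^2\rangle\le\langle a,u\rangle\operatorname{tr}u=\langle a,w\rangle\langle b,w\rangle .$$

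Finally, for $q\ge1$ the inequality $r\le d+1$ gives

$$\gamma(K)\ge(2^{d-1}+2)/3\ge1. \tag{6}$$

## 3 A partial error bound

In this section $V=V_1\oplus\dots\oplus V_q$, and $P\subset\mathbb R^n\times V$ is a polyhedron. For idempotents $b\le c$ put

$$T(b,c)=\{w\mid Q_cw\in K(b)\}=K(b)\oplus V(c)^\perp .$$

The next lemma is one step of facial reduction, in the form needed here.

**Lemma 2** *Let $S=P\cap(\mathbb R^n\times T(b,c))$ be non-empty. Put $I=\{i\mid\operatorname{rank}b_i\ge2\}$ and $\rho(x,w)=\operatorname{dist}((x,w),P)+\operatorname{dist}(w,T(b,c))$. Then one of the following holds.*

*i) Some point $(x,w)\in S$ satisfies $Q_{c_i}w\in\operatorname{ri}K(b_i)$ for all $i\in I$, and $\operatorname{dist}(\cdot,S)\lesssim\rho$ on each bounded set.*

*ii) There are $i\in I$ and a primitive idempotent $a\le b_i$ with $\langle a,w\rangle\lesssim\rho(x,w)$ for all $(x,w)$. Moreover, $\langle a,w\rangle=0$ on $S$, and $S$ is unchanged when $b$ is replaced by $b-a$.*

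**Proof.** The cone $T(b,c)$ is a product of cones $T_i\subset V_i$, which are polyhedral for $i\notin I$. Put

$$P_1=\{(x,w)\in P\mid w_i\in T_i,\ i\notin I\},\qquad H=\{(x,w)\mid w_i\in T_i,\ i\in I\}.$$

Then $S=P_1\cap H$, and $\operatorname{dist}(\cdot,P_1)\lesssim\rho$ by Lemma 1a. If $P_1$ meets $\operatorname{ri}H$, Lemma 1b gives i).

Otherwise apply Lemma 1c. Since $H$ is a cone meeting $P_1$, we obtain a linear functional which is non-positive on $P_1$, non-negative on $H$, and not identically zero on $H$. It has the form $\langle\xi,w\rangle$, where $\xi\in V(c)$, $\xi_i=0$ for $i\notin I$, and $Q_b\xi\in K\setminus\{0\}$. The spectral theorem gives $i\in I$, a primitive $a\le b_i$ and $\lambda>0$ with $Q_b\xi-\lambda a\in K$. If $\tilde w$ is the point of $T(b,c)$ nearest to $w$, then

$$0\le\lambda\langle a,\tilde w\rangle\le\langle Q_b\xi,Q_c\tilde w\rangle=\langle\xi,\tilde w\rangle\lesssim\rho(x,w).$$

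This gives the estimate in ii), and $\langle a,w\rangle=0$ on $S$. By (5), applied to $Q_cw$, we have $Q_cw\in K(b-a)$ on $S$. □

By *reducing* the pair $(b,c)$ we mean replacing $b$ by $b-a$ repeatedly, and stopping as soon as i) holds. Only components of rank at least two are lowered, so a non-zero component $b_i$ never becomes zero.

The following lemma estimates $x$ alone, and this allows a better exponent than the one for the distance to $P\cap(\mathbb R^n\times K)$.

**Lemma 3** *Let $w^0$ have maximal rank among the points $w\in K$ with $(0,w)\in P$. Suppose that*

$$(x,w)\in P,\quad w\in K[w^0]\quad\Longrightarrow\quad x=0. \tag{7}$$

*Then $\|x\|^{\gamma(K)}\lesssim\operatorname{dist}((x,w),P)$ on each bounded subset of $\mathbb R^n\times K$.*

**Proof.** The case $q=0$ is trivial, so let $q\ge1$. Write $\gamma=\gamma(K)$ and let $e-c$ be the support of $w^0$. Call the factor $V_i$ *anchored* if $w^0_i\ne0$. Give anchored factors the weight $\sigma(i)=2$ and the others the weight $\sigma(i)=1$.

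$1^0$. *The two reductions.* Reduce the pair $(c,c)$. By (4), the corresponding set is $S_1=P\cap(\mathbb R^n\times K[w^0])$, on which $x=0$. Let $a^1,\dots,a^N$ be the removed idempotents, and put $b^j=c-a^1-\dots-a^j$. Let $\sigma_j$ be the weight of the factor containing $a^j$, and let $h$ be the number of $j\le N$ with $\sigma_j=2$.

Next reduce the pair $(\hat b,e)$, where $\hat b=e-a^1-\dots-a^N$. The corresponding set $S_2=P\cap(\mathbb R^n\times K(\hat b))$ contains $(0,w^0)$ and lies in $S_1$. If $(0,w)\in S_2$, the maximality of the rank forces $(w+w^0)/2$ to have support $e-c$. Hence

$$\langle c_i,w\rangle=0\quad\text{on }S_2,\qquad i=1,\dots,q. \tag{8}$$

Let $a^{N+1},\dots,a^{N+J}$ be the idempotents removed in the second reduction. They are orthogonal to $w^0$, so they lie in $K(c)$. All the $a^j$ are mutually orthogonal. Therefore the final idempotent $b^*=e-\sum_{j\le N+J}a^j$ satisfies $e-c\le b^*$. All its components are non-zero, so $V_i$ contains at most $r_i-1$ of the $a^j$.

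In an anchored factor we have $b^*_i=e_i-c_i$. This is clear if $b_i^*$ has rank one, and otherwise it follows from i) and (8). Thus

$$c_i=\sum_{j:\ a^j\in V_i}a^j\qquad\text{for anchored }V_i. \tag{9}$$

If the first reduction makes a step in an anchored factor, then $b^N_i\neq0$, and (9) requires a step of the second reduction there. So $h\ge1$ implies $J\ge1$. Also, if $J=0$, then $c_i=0$ in all anchored factors.

If $w^0=0$, the second reduction starts where the first one stopped, and $J=0$. So for $J\ge1$ there is an anchored factor, and counting the steps gives

$$N+J\le d,\qquad N-h\le d-(r-1)\qquad(J\ge1). \tag{10}$$

$2^0$. *The estimate from the first reduction.* Let $(x,w)$ range over a bounded subset of $\mathbb R^n\times K$, so that all quantities below are bounded. Put

$$\varepsilon_0=\operatorname{dist}((x,w),P),\qquad t=\max_i\langle c_i,w\rangle^{1/\sigma(i)}.$$

By (7) we may assume $\varepsilon_0>0$. Define $\varepsilon_0\le\varepsilon_1\le\dots\le\varepsilon_N=:\eta$ by

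$$\varepsilon_j^2=\varepsilon_{j-1}\max\{\varepsilon_{j-1},t^{\sigma_j}\}. \tag{11}$$

We claim that for $j=1,\dots,N$

$$\langle a^j,w\rangle\lesssim\varepsilon_{j-1},\qquad\|Q_cw-Q_{b^j}w\|\lesssim\varepsilon_j. \tag{12}$$

The second estimate is trivial for $j=0$. Suppose it holds for $j-1$. Since $\operatorname{dist}(w,T(b,c))\le\|Q_cw-Q_bw\|$, Lemma 2 gives the first estimate for $j$. If $a^j\in V_i$, then (5) gives

$$\|Q_{b^{j-1}}w-Q_{b^j}w\|^2\le2\langle a^j,w\rangle\langle c_i,w\rangle\lesssim\varepsilon_{j-1}t^{\sigma_j}\le\varepsilon_j^2,$$

which completes the induction. At the end of the reduction i) holds, whence

$$\|x\|\le\operatorname{dist}((x,w),S_1)\lesssim\eta. \tag{13}$$

$3^0$. *The estimate from the second reduction.* If $h\geq1$, let $k\le N$ be the last index with $\sigma_k=2$ and put $\delta=\max\{\eta,\varepsilon_{k-1}^{1/2}\}$. If $h=0$, put $\delta=\eta$. Then $\|w-Q_{\hat b}w\|\lesssim\delta$. In a factor which is not anchored this is the second estimate in (12), because $c_i=e_i$. In an anchored factor it follows from the first estimate in (12) and from (5) with $b=e_i$.

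Lemma 2 and (5) now give, by induction on $j=1,\dots,J$, that $\langle a^{N+j},w\rangle\lesssim\delta^{2^{1-j}}$ and that $\rho\lesssim\delta^{2^{-j}}$ after $j$ steps. Hence $\operatorname{dist}((x,w),S_2)\lesssim\delta^{2^{-J}}$. By (8), we get $\langle c_i,w\rangle\lesssim\delta^{2^{-J}}$ in every factor. In the anchored factors, (9) gives the better bound $\langle c_i,w\rangle\lesssim\delta^{2^{1-J}}$. Consequently

$$t^{2^J}\lesssim\delta. \tag{14}$$

$4^0$. *Elimination of $t$.* Let case (a) be the one where $N\ge1$ and $\sigma_N=2$, and let case (b) be the opposite. Put $\mu=2^J+1$ in case (a) and $\mu=2^J$ in case (b). We show that

$$t^\mu\lesssim\eta. \tag{15}$$

If $\delta=\eta$, this follows from (14). Otherwise $J\ge1$, and (11) gives $\delta t=\varepsilon_{k-1}^{1/2}t\le\varepsilon_k$. Hence $t^{2^J+1}\lesssim\varepsilon_k$, which is (15) in case (a). In case (b) we have $k<N$ and $\sigma_N=1$, so

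$$t^{2^J+2}\lesssim\varepsilon_kt\le\varepsilon_{N-1}t\le\eta^2 .$$

Since $2^{J-1}+1\le2^J$, we again obtain (15).

We have $\sigma_j\le\mu$ for all $j\le N$, because $h\ge1$ implies $J\ge1$. Therefore (11), (15) and $\varepsilon_{j-1}\le\eta$ give $\varepsilon_j^2\lesssim\varepsilon_{j-1}\eta^{\sigma_j/\mu}$. Raising this to the power $2^{j-1}$ and multiplying over $j$, we get

$$\eta^\beta\lesssim\varepsilon_0,\qquad\beta=2^N-\frac{\Sigma}{\mu},\qquad\Sigma=\sum_{j=1}^N2^{j-1}\sigma_j .$$

In view of (13), it remains to prove $\beta\le\gamma$.

$5^0$. *The exponent.* Exactly $h$ of the weights $\sigma_j$ equal $2$. Hence

$$\Sigma\ge3\cdot2^{N-1}+2^{h-1}-2\ \text{ in case (a)},\qquad\Sigma\ge2^N+2^h-2\ \text{ in case (b)}.$$

If $J=0$, then $h=0$ and $\beta=1\le\gamma$.

Let $J=1$. In case (a) we obtain

$$\beta\le2^{N-1}+\frac{2-2^{h-1}}3 .$$

In case (b) we obtain $\beta\le2^{N-1}+1-2^{h-1}$, which is at least as strong. If $N=d-1$, then $h\ge r-2$ by (10), and $\beta\le\gamma$ by (3). If $N\le d-2$, then $\beta\le2^{d-3}+2/3\le\gamma$ by (6).

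Let $J\ge2$. If $N\le d-3$, then $\beta\le2^{d-3}\le\gamma$. Otherwise (10) gives $J=2$, $N=d-2$ and $h\ge r-3$. Since $h\le N$, in both cases $\Sigma\ge2^{h+1}-2$ and $\mu\le5$. Thus $\beta\le2^{d-2}+\frac25(1-2^{r-3})\le\gamma$. □

## 4 First-order conditions and the order of minimality

From now on $K\subset\mathbb R^p$ may also have a factor $\mathbb R^l_+$.

**Theorem 1 (Sufficient Conditions, order $\gamma(K)$)** *Let $C$ be a pointed polyhedral cone, $K$ a symmetric cone, and $\gamma=\gamma(K)$. Let $F=F_0+f$ and $G=G_0+g$, where $F_0$ and $G_0$ are polyhedral svf, $G_0$ is bounded on a neighbourhood of $x^0$, and the single-valued functions $f$, $g$ vanish at $x^0$ and are $o(\|x-x^0\|^\gamma)$. Let $x^0$ be feasible and $y^0\in p\text{-Min}_CF(x^0)$. If (2) holds for every $z^0\in G(x^0)\cap(-K)$, then $(x^0,y^0)$ is an i-minimizer of order $\gamma$ of (1).*

**Proof.** Assume $x^0=0$ and $y^0=0$. Since $\gamma\ge1$, the terms $f$ and $g$ do not affect the derivative in (2). The required inequality holds at $x=0$, because $F(0)\cap(-C)=\{0\}$ and $C$ is pointed. So if the conclusion fails, there are $x^k\to0$, $x^k\ne0$, and

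$$y^k\in F(x^k),\qquad z^k\in G(x^k)\cap(-K),\qquad\operatorname{dist}(y^k,-C)=o(\|x^k\|^\gamma).$$

Along a subsequence, $z^k$ converges and the points $(x^k,y^k-f(x^k),z^k-g(x^k))$ belong to one polyhedron $\Gamma$ contained in the graph of $F_0\times G_0$.

Write $K=K_*\times\mathbb R^l_+$ and correspondingly $-z=(w,v)$. Put $R=\{(x,y,z)\mid y\in-C,\ v\ge0\}$. The above points of $\Gamma$ are at distance $o(\|x^k\|^\gamma)$ from $R$. Since the polyhedron $\Gamma-R$ is closed, $\Gamma\cap R$ is non-empty. Let $P$ be its image under $(x,y,z)\mapsto(x,w)$. Lemma 1a gives

$$\operatorname{dist}((x^k,w^k),P)=o(\|x^k\|^\gamma),\qquad w^k\in K_*. \tag{16}$$

Passing to the limit, we see that $P$ meets $\{0\}\times K_*$. Choose $(0,w^0)$ in this intersection with $w^0$ of maximal rank, and lift it to $(0,\hat y,z^0)\in\Gamma\cap R$. Then $\hat y\in F(0)\cap(-C)=\{0\}$ and $z^0\in G(0)\cap(-K)$.

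To verify (7), let $(x,w)\in P$ with $w\in K_*[w^0]$, and lift it to $(x,y,z)\in\Gamma\cap R$. The segment from $(0,0,z^0)$ to $(x,y,z)$ lies in $\Gamma$. Therefore

$$(y,z-z^0)\in(F\times G)'(0,(0,z^0);x)\cap\big(-(C\times K[-z^0])\big),$$

and (2) gives $x=0$. Now Lemma 3 applies to $P$ and $K_*$, and it contradicts (16). □

**Theorem 2 (Exactness of the order)** *Let $K$ be a non-polyhedral symmetric cone and $\gamma=\gamma(K)$. Take $n=d$, $m=1$, $C=\mathbb R_+$, $F(x)=x_d$, $x^0=0$ and $y^0=0$. There is a svf $G$, the sum of an affine function and a fixed segment or parallelogram, such that:*

*a) $G(0)\cap(-K)$ is a single point $z^0$, and (2) holds;*

*b) $F(x)\asymp\|x\|^\gamma$ along a curve of non-zero feasible points tending to $0$.*

*Hence $(0,0)$ is not an i-minimizer of any order smaller than $\gamma$. A segment suffices if $q=1$ or $r=2$.*

**Proof.** Number the factors so that $r_1=r$. We work in the subalgebras of real symmetric matrices and set the $\mathbb R^l$ component equal to zero.

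Partition $\{1,\dots,d-1\}$ into sets $I_1,\dots,I_q$ with $|I_1|=r-2$ and $|I_i|=r_i-1$ for $i\ge2$. If $r\ge3$, let $I_1$ consist of the index $1$ and the last $r-3$ indices. For an increasingly ordered index set $I$ and $\tau\in\mathbb R$, define the symmetric matrix of size $|I|+1$

$$M_I(\tau,x)=\begin{pmatrix}\tau&(x_j)_{j\in I}^{\top}\\ (x_j)_{j\in I}&\operatorname{diag}(x_{j+1})_{j\in I}\end{pmatrix}.$$

For $s=(s_1,s_2)$, let $W(x,s)$ have the components $W_i=M_{I_i}(s_1,x)$ for $i\ge2$, and

$$W_1=\begin{pmatrix}1&s_1\\ s_1&x_1\end{pmatrix}\ \text{ if }r=2,\qquad W_1=\begin{pmatrix}1&v^\top\\ v&M_{I_1}(s_2,x)\end{pmatrix}\ \text{ if }r\ge3,$$

where $v=(s_1,s_2,0,\dots,0)^\top$. Put

$$G(x)=\{-W(x,s)\mid s\in[0,1]^2\},\qquad z^0=-W(0,0).$$

$1^0$. A zero diagonal entry of a positive semidefinite matrix forces its row to vanish. Let $W(0,s)\in K$. For $r=2$ we get $s_1=0$, and $s_2$ does not occur in $W$. For $r\ge3$ the third row of $W_1$ gives $s_2=0$, and then the second row gives $s_1=0$. So $G(0)\cap(-K)=\{z^0\}$.

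Each element of $G'(0,z^0;u)$ has the form $W(0,0)-W(u,s)$ with $s\in\mathbb R^2_+$. By (4), it belongs to $-K[-z^0]$ exactly when all components of $W(u,s)$ are positive semidefinite after the first row and column of $W_1$ are deleted. Suppose that this holds and $u_d\le0$. Then $u_d=0$, since it is one of the remaining diagonal entries. For each $j<d$, the entry $u_j$ stands in a row with diagonal entry $u_{j+1}$. Hence $u_{d-1}=\dots=u_1=0$, which proves (2).

$2^0$. Let $\sigma_j=2$ for $j\in I_1$ and $\sigma_j=1$ otherwise. For small $t>0$ put

$$s_1=t,\qquad s_2=d^2t^2,\qquad x_1=\begin{cases}s_2,&r=2,\\ s_2^{3/2},&r\ge3,\end{cases}\qquad x_{j+1}=\frac{d^2x_j^2}{s_{\sigma_j}} .$$

For $r\ge3$ this gives $x_2=d^2s_2^2$. In each matrix $W_i$ the diagonal is positive, and every non-zero off-diagonal entry equals $1/d$ times the geometric mean of the two corresponding diagonal entries. The size of $W_i$ is at most $d+1$, so after scaling to unit diagonal it is diagonally dominant. Hence $W(x,s)\in K$ and $x$ is feasible.

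We have $x_j\asymp t^{\nu_j}$, where $\nu_{j+1}=2\nu_j-\sigma_j>\nu_j$. If $r=2$, then $\nu_1=2$ and $\nu_d=1+2^{d-1}=2\gamma$. If $r\ge3$, then $\nu_1=3$ and $\nu_2=4$. There follow $d-r+1$ steps of weight $1$ and $r-3$ steps of weight $2$, so

$$\nu_d=2+2^{r-3}\big(3\cdot2^{d-r+1}-1\big)=3\gamma .$$

In both cases $x_d\asymp x_1^\gamma\asymp\|x\|^\gamma$.

For $r=2$ the values of $G$ are segments. For $q=1$ and $r\ge3$ the argument remains valid with $s_1$ replaced by $0$ in $W_1$, and the values are again segments. □

**Remark 1** *These examples satisfy all hypotheses of [6, Theorem 2] except, when $d\ge2$, condition $\mathbb G(x^0,z^0)$. They even satisfy a Hölder version of that condition. The $2\times2$ minors of $W_1$ give $\|z-z^0\|\lesssim\|x\|^{1/4}$ for $\|x\|\le1$ and all $z\in G(x)\cap(-K)$.*

The exact value of $\gamma(K)$ decides whether the first-order test remains valid for nonlinear data.

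**Corollary 1 (Smooth terms)** *Fix a symmetric cone $K$ and $0<\alpha\le1$. Consider all problems satisfying the hypotheses of Theorem 1, except that $f$ and $g$ are now arbitrary functions of class $C^{1,\alpha}$.*

*a) The pair $(x^0,y^0)$ is an i-minimizer of order one in all these problems if and only if $d\le1$.*

*b) It is a w-minimizer in all these problems if and only if $\gamma(K)<1+\alpha$. For $\alpha=1$, and also for polynomial $f$ and $g$, the criterion is $d\le2$.*

**Proof.** Absorb the first-order Taylor polynomials of $f$ and $g$ into $F_0$ and $G_0$. The remainders are $O(\|x-x^0\|^{1+\alpha})$, so Theorem 1 applies if $\gamma(K)<1+\alpha$.

If $\gamma(K)\ge1+\alpha$, take $G$ from Theorem 2 and $F(x)=x_d-\Lambda\|x\|^{1+\alpha}$, with the Euclidean norm. Condition (2) is unchanged. For large $\Lambda$, however, $F$ is negative near $0$ along the curve of Theorem 2b. For $\alpha=1$ this $F$ is a polynomial.

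Finally, $\gamma(K)=1$ for $d\le1$, $\gamma(K)\in\{4/3,3/2\}$ for $d=2$, and $\gamma(K)\ge2$ for $d\ge3$ by (6). Together with Theorem 2 this proves both statements. □

**Example 1** *Let $K$ be the cone of positive semidefinite $4\times4$ matrices, $C=\mathbb R_+$, $F(x)=x_3-19x_1^2$, and*

$$G(x)=\left\{-\begin{pmatrix}1&0&s&0\\0&s&x_1&x_2\\ s&x_1&x_2&0\\0&x_2&0&x_3\end{pmatrix}\ \middle|\ 0\le s\le1\right\}.$$

*By the proof of Theorem 2, condition (2) holds at the only point of $G(0)\cap(-K)$. Schur complements show that $x=(t^3,3t^4,18t^6)$ is feasible for $0<t\le1$, with $s=t^2$. There $F(x)=-t^6$, so $(0,0)$ is not a w-minimizer. By Corollary 1, no such example exists with $3\times3$ matrices.*

The last example shows that for general cones no order can be guaranteed, already when $p=4$.

**Example 2** *Let $\varphi(t)=\exp(-2/t)$, $\varphi(0)=0$. This function is convex and increasing on $[0,1]$. With the convention $0\,\varphi(0/0)=0$, define the closed convex cones*

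$$H=\{w\in\mathbb R^4\mid |w_3|\le w_2,\ w_4\ge w_2\,\varphi(|w_3|/w_2)\},$$

$$K=\{w\in H\mid w_2\le w_1,\ w_4\ge w_1\,\varphi(w_2/w_1)\}.$$

*Take $C=\mathbb R_+$, $F(x)=x_2$ and $G(x)=\{-(1,s,x_1,x_2)\mid0\le s\le1\}$. The only point of $G(0)\cap(-K)$ is $z^0=-(1,0,0,0)$. Since $H$ contains $K$ and $\pm z^0$, it contains $K[-z^0]$. On $H$ the inequality $w_4\le0$ implies $w_3=w_4=0$, so (2) holds. The points $(t^2,\varphi(t))$, $0<t\le1$, are feasible with $s=t$. Hence $(0,0)$ is not an i-minimizer of any finite order.*

The gain from $2^d$ to $\gamma(K)$ requires testing (2) at the points selected in the proof of Theorem 1. One arbitrary $z^0$ is not enough, even for convex data. To see this, take $n=d+1$ and $F(x)=x_{d+1}$, partition $\{1,\dots,d\}$ into sets $I_i$ of sizes $r_i-1$, and let $G(x)=\{-(M_{I_i}(s,x))_{i=1}^q\mid0\le s\le1\}$. As in Theorem 2, condition (2) holds at $z^0=0$. But $s=1$ and $x_{j+1}=d^2x_j^2$ give feasible points with $F(x)\asymp\|x\|^{2^d}$ as $x_1\to0^+$, which is the worst case of [12] and [8].

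## References

[1] T. Amahroq, I. Daidai, A. Syam: *Optimality conditions for sharp minimality of order γ in set-valued optimization*. Le Matematiche 73 (2018), no. 1, 99–114.

[2] H. H. Bauschke, J. M. Borwein, W. Li: *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*. Math. Program. 86 (1999), 135–160.

[3] M. Benko: *On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping*. arXiv:1910.13309.

[4] J. M. Borwein, H. Wolkowicz: *Regularizing the abstract convex program*. J. Math. Anal. Appl. 83 (1981), 495–530.

[5] J. Faraut, A. Korányi: *Analysis on Symmetric Cones*. Clarendon Press, Oxford, 1994.

[6] I. Ginchev, M. Rocca: *On constrained set-valued optimization*. Working paper 2007/10, Università dell'Insubria, Facoltà di Economia, Varese, 2007.

[7] A. J. Hoffman: *On approximate solutions of systems of linear inequalities*. J. Res. Nat. Bur. Standards 49 (1952), 263–265.

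[8] B. F. Lourenço: *Amenable cones: error bounds without constraint qualifications*. Math. Program. 186 (2021), 1–48.

[9] B. F. Lourenço, M. Muramatsu, T. Tsuchiya: *Facial reduction and partial polyhedrality*. SIAM J. Optim. 28 (2018), 2304–2326.

[10] G. Pataki: *On the closedness of the linear image of a closed convex cone*. Math. Oper. Res. 32 (2007), 395–412.

[11] R. T. Rockafellar: *Convex Analysis*. Princeton University Press, Princeton, 1970.

[12] J. F. Sturm: *Error bounds for linear matrix inequalities*. SIAM J. Optim. 10 (2000), 1228–1248.
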